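\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Between the Exponential and the Finite-Time Turnpike:
Sharp Rates for Conservative Systems with $L^1$-Norm Tracking Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal control problems for exactly controllable conservative linear systems. The objective function is the sum of a quadratic control cost and the time integral of the unsquared distance to a steady state. With a singular weight in this integral, the steady state is known to be reached at a prescribed finite time. We determine what remains without the weight, in the worst case over a ball of initial states. The distance always decays at least as fast as $\exp(-ct^2)$, and there is a system for which this rate is exact. For oscillator systems with one input, input coefficients of order one and frequency gaps of order $k^{\alpha-1}$, $\alpha>1$, we prove upper and lower bounds of the form $\exp(-ct^\beta)$ with $\beta=2+1/(\alpha-1)$. For the torque-controlled Euler--Bernoulli beam, $\beta=3$. The lower bounds hold for large $t$ and horizons $T\geq 3t$, however large the penalty parameter is.
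\end{abstract}

\section{Introduction}

Turnpike theorems estimate the distance between the solution of a dynamic optimal control problem and an optimal steady state. For quadratic objective functions the typical estimate is exponential, see \cite{PZ}, \cite{GTZ} and the surveys \cite{GZ}, \cite{TZ}. For conservative systems with weaker controllability properties, integral and polynomial estimates are given in \cite{HZ} and \cite{ZT}.

Gugat, Schuster and Zuazua \cite{GSZ} showed that a non-smooth tracking term can force the optimal state to reach the desired state $x_d$ in finite time. For scalar ordinary differential equations they use the term
\begin{equation}\label{track}
\gamma\int_0^T\|x(t)-x_d\|\,dt
\end{equation}
with a large penalty parameter $\gamma$, and their control cost also has a non-smooth part. For exactly controllable systems in Hilbert spaces their control cost is quadratic, and (\ref{track}) is replaced by a maximum over $[t_0,T]$ (\cite[Theorem 2]{GSZ}) or by an integral with the weight $1/(t-t_0)$ (\cite[Theorem 4]{GSZ}). Later finite-time results for the vibrating string use a time-dependent weight \cite{G} or an $L^1$-norm control cost \cite{GS}. These works leave open what the term (\ref{track}) achieves by itself in Hilbert spaces.

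In this paper we study this question for conservative systems with quadratic control cost. We measure the largest distance to $x_d$ at time $t$ over a ball of initial states. For every exactly controllable system it decays at least like a Gaussian. For a class of oscillator systems it lies between $\exp(-Ct^\beta)$ and $C\exp(-ct^\beta)$, for large $t$ and $T\ge 3t$. The exponent is determined by the growth of the eigenfrequencies and takes every value $\beta>2$. To our knowledge, neither these upper bounds nor the lower bounds were known.

The class contains the beam of \cite[Example 3]{GSZ}, with $\beta=3$. This beam can be steered to rest in arbitrarily short time. Nevertheless, with the tracking term (\ref{track}), no value of $\gamma$ gives an arrival time that is valid for a whole ball of initial states and all horizons. In our lower bounds the initial state depends on $t$ and $T$. We do not claim that one fixed initial state attains the rate for all $t$.

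The paper is organized as follows. Section \ref{general} contains the Gaussian estimate, which comes from the decrease of the norm of the adjoint state. In Section \ref{osc} we turn to oscillators. First we construct slowly decaying optimal states, and then we prove the matching upper bound. In Section \ref{examples} we treat the beam, a system with the exact exponent $2$, and a damped system for which the Gaussian estimate fails. Section \ref{conclusion} concludes.

\section{Conservative systems in Hilbert spaces}\label{general}

\subsection{The optimal control problem}

Let $X$ and $U$ be real Hilbert spaces, let $A$ be skew-adjoint in $X$ and let $B$ be an admissible control operator, see \cite{TW}. We consider
\begin{equation}\label{sys}
x'=Ax+Bu,\qquad x(0)=x_0 .
\end{equation}
If (\ref{sys}) is exactly controllable, every $x_0$ can be steered to zero in a fixed time with $\|u\|_{L^2}\le C\|x_0\|$. A desired pair with $Ax_d+Bu_d=0$ can be subtracted from $(x,u)$, so we take $x_d=0$ and $u_d=0$. For $T,\gamma>0$ our problem is
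\[
{\bf OC}(T,\gamma)\quad
\left\{
\begin{array}{l}
\displaystyle\min_{u\in L^2(0,T;U)}\ \int_0^T\tfrac12\|u(t)\|^2+\gamma\,\|x(t)\|\,dt\\[2mm]
\mbox{subject to (\ref{sys}).}
\end{array}
\right.
\]
The objective function is continuous and strongly convex, so the solution exists and is unique. We denote the optimal state by $x_{T,\gamma}$ and put
\[
\rho(t;T,\gamma)=\sup_{\|x_0\|\le1}\|x_{T,\gamma}(t)\| .
\]
If $x_0$ and $\gamma$ are multiplied by the same positive number, so is the solution. Hence the choice of the radius $1$ is no restriction.

\begin{definition}
The system has the {\em turnpike exponent} $\beta$ if for each $\gamma_0>0$ there are $c,C,t_*>0$ such that for all $\gamma\ge\gamma_0$
\begin{align}
\rho(t;T,\gamma)&\le C\sqrt\gamma\,\exp(-ct^\beta)&&(0\le t\le T),\label{upper}\\
\rho(t;T,\gamma)&\ge \exp(-Ct^\beta)&&(t\ge t_*,\ T\ge3t).\label{lower}
\end{align}
\end{definition}

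We use the standard duality identity for mild solutions. Let $q'=Aq-g$ and $z'=Az+Bv+f$, with $f,g\in L^1(0,T;X)$ and $v\in L^2(0,T;U)$. By admissibility, $B^*q$ is defined in $L^2(0,T;U)$, the function $\langle q,z\rangle$ is absolutely continuous, and
\begin{equation}\label{dual}
\langle q,z\rangle'=\langle B^*q,v\rangle-\langle g,z\rangle+\langle q,f\rangle .
\end{equation}
By (\ref{dual}) and the subdifferential calculus for continuous convex functions, a pair $(u,x)$ is optimal if and only if there are $\xi\in L^\infty(0,T;X)$ and $p$ with
\begin{equation}\label{opt}
p'=Ap-\xi,\quad p(T)=0,\quad u=-\gamma B^*p,\quad
\|\xi\|\le1,\quad\langle\xi,x\rangle=\|x\| .
\end{equation}
For such a pair, (\ref{dual}) gives
\begin{equation}\label{E}
E(t):=\langle p(t),x(t)\rangle=\int_t^T\tfrac1\gamma\|u\|^2+\|x\|\,ds .
\end{equation}
Let $T^*\le T$ be the first zero of $E$. If $T^*<T$, then $x=0$ on $[T^*,T]$. On $[0,T^*)$ we have $x\ne0$, $p\neq0$ and $\xi=x/\|x\|$. There we define
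\[
P=\|p\|^2,\qquad \theta=\langle p,\xi\rangle=E/\|x\|>0 .
\]

\subsection{A Gaussian turnpike estimate}

Exact controllability alone already gives more than exponential decay.

\begin{theorem}\label{gauss}
Let $A$ be skew-adjoint, let (\ref{sys}) be exactly controllable and let $\gamma_0>0$. There are $c,C>0$ such that for all $T>0$, $\gamma\ge\gamma_0$ and $\|x_0\|\le1$
\[
\|p(0)\|\le C,\qquad E(t)\le C\|x_0\|\exp(-ct^2)\quad(0\le t\le T).
\]
Moreover, (\ref{upper}) holds with $\beta=2$.
\end{theorem}

\noindent{\bf Proof.}
Steer an arbitrary unit vector to zero, continue with the zero control, and insert this trajectory and $q=p$ in (\ref{dual}). This yields $\|p(0)\|\le C(1+\|B^*p\|_{L^2})$. By (\ref{opt}) and (\ref{E}),
\[
\|B^*p\|_{L^2}^2\le E(0)/\gamma\le\|p(0)\|/\gamma_0 .
\]
Hence $\|p(0)\|\le C$ and $E(0)\le C\|x_0\|$.

Since $A$ is skew-adjoint, on $[0,T^*)$ we have
\begin{equation}\label{Pprime}
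P'=-2\theta,\qquad -(\log E)'\ge1/\theta .
\end{equation}
For $s<t<T^*$ the Cauchy--Schwarz inequality gives
\[
(t-s)^2\le\int_s^t\theta\,\int_s^t\frac1\theta\le\frac{P(s)}2\,\log\frac{E(s)}{E(t)},
\]
that is,
\begin{equation}\label{key}
E(t)\le E(s)\exp\bigl(-2(t-s)^2/P(s)\bigr).
\end{equation}
With $s=0$ we obtain the bound for $E$, which is trivial for $t\ge T^*$.

For $t\ge1$ and $s\in[t-1,t]$, admissibility gives $\|x(t)\|\le\|x(s)\|+C\|u\|_{L^2(t-1,t)}$. Integration in $s$ yields
\begin{equation}\label{point}
\|x(t)\|\le E(t-1)+C\sqrt{\gamma E(t-1)} .
\end{equation}
For $t\le1$ we have $\|x(t)\|\le1+C\sqrt{\gamma E(0)}$. This proves (\ref{upper}). $\Box$

\section{Optimal control problems with systems of oscillators}\label{osc}

Now let $U=\mathbb R$ and consider finitely or infinitely many oscillators
\begin{equation}\label{modal}
y_k'=\omega_kz_k,\qquad z_k'=-\omega_ky_k+b_ku,\qquad
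\|x\|^2=\sum_k (y_k^2+z_k^2),
\end{equation}
where $x=(y_k,z_k)_k$ and $\omega_k>0$. Here $B^*x=\sum_kb_kz_k$. We identify $B$ with the sequence $(0,b_k)_k$, which need not belong to $X$.

\subsection{A lower bound for the optimal states}

The next theorem concerns one frequency scale $L$. For $|b_k|=1$, the parameter $N$ is roughly the number of frequencies up to $L$. The theorem provides optimal states that decay at a rate of order at most $L$ during a time of order $L/N$.

\begin{theorem}\label{low}
For $K\ge1$ and $\sigma\in(0,1]$ there are $\delta,C,L_0>0$ with the following property. Let $B$ in (\ref{modal}) be admissible, let $L\ge L_0$ and $1\le N\le L^{1-\sigma}$, and assume that
\begin{gather}
\inf_k\omega_k\ge\frac1K,\qquad \frac1K\le S:=\sum_k\frac{b_k^2}{\omega_k^2}\le K,\label{S1}\\
\sum_k\frac{b_k^2L^2}{L^2+\omega_k^2}\le KN,\qquad
\sum_{L\le\omega_k\le2L}b_k^2\ge\frac NK .\label{S2}
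\end{gather}
Put $t=\delta L/N$ and let $T\ge3t$. Then for all $\gamma>0$
\begin{equation}\label{lowL}
\rho(t;T,\gamma)\ge\min\{1,\gamma\}\,\exp(-CLt).
\end{equation}
Moreover, there is one initial state in the unit ball for which $\|x_{T,\gamma}(t)\|\ge\exp(-CLt)$ holds for all sufficiently large $\gamma$.
\end{theorem}

The state that we look for is exponentially small, so it is hard to approximate. The adjoint state is not. We therefore construct an approximate adjoint state and show that a true adjoint state stays close to it. Steps 3 and 4 adapt two ideas from the theory of monotone operators \cite{Br}: the choice of a point on the graph by a resolvent, and the contraction estimate.

\medskip
\noindent{\bf Proof.}
The constants $c,C,C_0,C_1,\kappa$ depend only on $K$ and $\sigma$. We choose $\delta\le1$ small in terms of them, and then $L_0$ large. Put $\varepsilon=N/L$. Then
\[
L^{-1}\le\varepsilon\le L^{-\sigma}\le\delta,\qquad t=\delta/\varepsilon\ge\delta L^\sigma\ge1 .
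\]
Time is denoted by $s$.

\medskip
\noindent{\em Step 1: A curve of unit vectors.}
For $\ell\in[1,2]$ put $\lambda=L\ell$ and $\partial=d/d\ell$. We call a function of $\ell$ of order $O(r)$ if it and each of its derivatives are bounded by constant multiples of $r$. These constants may also depend on the order of the derivative. Define
\[
a=(\lambda+A)^{-1}B=\Bigl(\frac{b_k\,(-\omega_k,\lambda)}{\lambda^2+\omega_k^2}\Bigr)_k,\qquad
\mu=\frac{\lambda^2\|a\|^2}N=\frac1N\sum_k\frac{b_k^2\lambda^2}{\lambda^2+\omega_k^2},
\]
and $\psi=a/\|a\|=\lambda a/\sqrt{N\mu}$. By (\ref{S2}),
\begin{equation}\label{mu}
c\le\mu\le C,\qquad
\partial\mu=\frac1N\sum_k\frac{2L\lambda\, b_k^2\omega_k^2}{(\lambda^2+\omega_k^2)^2}\ge c .
\end{equation}
We have $\partial^ia=i!\,(-L)^i(\lambda+A)^{-i}a$ and $\|(\lambda+A)^{-1}\|\le1/L$. Hence $\mu$ and $\psi$ are $O(1)$, and the $k$-th component of $\lambda a$ is $O(|b_k|)$.

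Let $h_j=\sqrt N\,B^*A^{-j-1}\psi$. The last observation and (\ref{S1}) show that $h_j=O(1)$ for each fixed $j\ge1$. Since $A^{-1}$ maps $(y_k,z_k)$ to $(-z_k,y_k)/\omega_k$, we compute
\[
h_0=-\varepsilon\sqrt\mu/\ell,\qquad h_1=-\bigl(S-N\mu/\lambda^2\bigr)\mu^{-1/2}.
\]
By (\ref{mu}), for large $L$ we have $\partial h_1=\frac12S\mu^{-3/2}\partial\mu+O(1/L)\ge c$.

\medskip
\noindent{\em Step 2: An approximate adjoint state.}
Fix an integer $M\ge2$ with $\sigma(M+1)\ge3$. For a scalar function $f(\ell)$ put
\[
\mathcal D=\varepsilon f\partial,\qquad \tilde p=\sum_{j=0}^MA^{-j-1}\mathcal D^j\psi,\qquad
Q(f)=\sum_{j=2}^M\varepsilon^{j-2}(f\partial)^jh_j .
\]
Then
\[
A\tilde p-\mathcal D\tilde p=\psi-A^{-M-1}\mathcal D^{M+1}\psi,\qquad
\sqrt N\,B^*\tilde p=h_0+\varepsilon f\,\partial h_1+\varepsilon^2Q(f).
\]
Define
\[
f_0=\frac{\sqrt\mu}{\ell\,\partial h_1},\qquad f_{i+1}=f_0-\varepsilon\,\frac{Q(f_i)}{\partial h_1}\quad(0\le i\le M).
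\]
The expression $Q(f)$ is a polynomial in $f$ and its derivatives with coefficients $O(1)$. By induction, $f_i=O(1)$ and $f_{i+1}-f_i=O(\varepsilon^{i+1})$. We take $f=f_M$ and obtain
\[
\sqrt N\,B^*\tilde p=\varepsilon\,\partial h_1\,(f_M-f_{M+1})=O(L^{-3}).
\]
The vector $q_0=-A^{-2}B/S$ satisfies $B^*q_0=1$ and $\|q_0\|+\|Aq_0\|\le C$. Thus $p_1=\tilde p-(B^*\tilde p)\,q_0$ takes values in the domain of $A$, and
\[
B^*p_1=0,\qquad\|p_1\|\le C_0,\qquad\|Ap_1-\mathcal Dp_1-\psi\|\le C_0L^{-3}.
\]

Now let $\ell(s)$ solve $\ell'=\varepsilon f(\ell)$, $\ell(0)=3/2$. For small $\delta$ it stays in $[1,2]$ for $s\le3t$. From here on, all functions of $\ell$ are evaluated at $\ell(s)$, so that $\mathcal D=d/ds$. Define
\[
\bar p(s)=\frac{\chi(s)\,p_1(s)}{1+C_0L^{-3}},\qquad
\chi(s)=1-\exp\Bigl(\frac{s-3t}{C_0}\Bigr)\qquad(s\le3t),
\]
put $\bar p=0$ on $[3t,T]$, and let $\zeta=A\bar p-\bar p'$. We have $\chi+C_0|\chi'|=1$, and $1-\chi\le\exp(-\delta L^\sigma/C_0)$ on $[0,2t]$. Therefore, for large $L$,
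\begin{equation}\label{pbar}
B^*\bar p=0,\quad\|\bar p\|\le C_0,\quad\|\zeta\|\le1\ \mbox{ on }[0,T],\qquad
\|\zeta-\psi\|\le L^{-2}\ \mbox{ on }[0,2t].
\end{equation}
By (\ref{dual}), every trajectory $\hat x$ of the control system satisfies
\begin{equation}\label{cal}
\langle\bar p(s),\hat x(s)\rangle=\int_s^T\langle\zeta,\hat x\rangle\le\int_s^T\|\hat x\| .
\end{equation}

\medskip
\noindent{\em Step 3: The initial state.}
Let $\gamma\ge L^7$. We minimize the strongly convex function
\[
G_\gamma(x_0,u)=\tfrac12\|x_0-\psi(0)\|^2-\langle\bar p(0),x_0\rangle+\int_0^T\tfrac1{2\gamma}u^2+\|x\|\,ds
\]
with respect to both $x_0$ and $u$. The minimizer solves ${\bf OC}(T,\gamma)$ for its own initial state. It satisfies (\ref{opt}) together with
\begin{equation}\label{trans}
p(0)-\bar p(0)=\psi(0)-x_0 .
\end{equation}
From (\ref{E}) and (\ref{cal}) we get
\begin{equation}\label{mono}
\langle p(s)-\bar p(s),x(s)\rangle\ge\frac1\gamma\int_s^Tu^2\ge0 .
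\end{equation}
At $s=0$ this reads $\langle\psi(0)-x_0,x_0\rangle\ge\|u\|_{L^2}^2/\gamma$. Hence
\begin{equation}\label{small}
\|x_0\|\le1,\qquad\|B^*p\|_{L^2}\le\gamma^{-1/2}\le L^{-7/2}.
\end{equation}

\medskip
\noindent{\em Step 4: The adjoint state stays close to $\bar p$.}
Put $d=\|p-\bar p\|$ and $w=\langle p-\bar p,\psi\rangle$. Since $\|\xi-\zeta\|\le2$, the function $d$ has Lipschitz constant $2$. Also $d(0)\le2$. The definition of $a$ gives
\[
\psi'=A\psi-B/\|a\|+(\lambda\psi+\psi').
\]
So (\ref{dual}) implies
\[
w'=\lambda w-B^*p/\|a\|+\langle\zeta-\xi,\psi\rangle+\langle p-\bar p,\psi'\rangle .
\]
On $[0,2t]$ we have $\langle\zeta-\xi,\psi\rangle\ge-L^{-2}$, $1/\|a\|\le CL$ and $\|\psi'\|\le C\varepsilon$. We integrate backwards from $2t$ and use $\lambda\ge L$. For $s\le t$ this yields
\[
w(s)\le(2+4t)e^{-Lt}+C\int_s^{2t}e^{-L(\tau-s)}\bigl(L|B^*p(\tau)|+L^{-2}+\varepsilon d(\tau)\bigr)\,d\tau .
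\]
With (\ref{small}), $d(\tau)\le d(s)+2(\tau-s)$ and $\varepsilon\ge1/L$ we obtain
\begin{equation}\label{w}
w(s)\le C\Bigl(\frac1{L^3}+\frac{\varepsilon d(s)}L+\frac\varepsilon{L^2}\Bigr)\le C\varepsilon\bigl(d(s)^2+L^{-2}\bigr).
\end{equation}
By (\ref{trans}) and (\ref{mono}) we have $d(0)^2\le w(0)$. Thus $d(0)^2\le C\varepsilon L^{-2}$ for large $L$. For $s<\min\{t,T^*\}$, inequality (\ref{mono}) gives $\langle p-\bar p,\xi\rangle\ge0$, and so
\[
\tfrac12(d^2)'=\langle p-\bar p,\zeta-\xi\rangle\le w+L^{-2}d\le C\varepsilon\,(d^2+L^{-2}).
\]
Gronwall's lemma yields $d^2+L^{-2}\le(1+C\varepsilon)e^{C\delta}L^{-2}$. Since $\varepsilon\le\delta\le1$,
\begin{equation}\label{close}
d\le C_1\sqrt\delta/L\quad\mbox{on }[0,\min\{t,T^*\}].
\end{equation}

\medskip
\noindent{\em Step 5: A differential inequality for the state.}
For a trajectory $\hat x$ put
\[
W(s)=\int_s^T\|\hat x\|,\qquad H=W-\langle\bar p,\hat x\rangle .
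\]
Then $H\ge0$ by (\ref{cal}). Suppose that for some $r\ge0$
\begin{equation}\label{hyp}
\|\hat x(0)\|\le1,\quad\|\hat x(0)-\psi(0)\|\le\frac{C_1\sqrt\delta}L,\quad
H\le\frac{C_1\sqrt\delta}L\|\hat x\|+r\ \mbox{ on }[0,t].
\end{equation}
We claim that, with a constant $\kappa\in(0,1)$,
\begin{equation}\label{claim}
C_0\|\hat x(t)\|\ge\frac\kappa{6L}\,e^{-6Lt/\kappa}-\frac{2r}\kappa .
\end{equation}

Let $\Pi$ be the orthogonal projection onto the coordinates $y_k$ with $\omega_k\le2L$. The control does not enter the equations for these coordinates, so $\|(\Pi\hat x)'\|\le2L\|\hat x\|$. For $s\le t$ it follows that
\begin{equation}\label{Pi}
\|\Pi\hat x(s)\|\le\int_s^{s+1}\|\Pi\hat x\|+\|(\Pi\hat x)'\|\le3L\,W(s).
\end{equation}
By (\ref{S2}) and (\ref{mu}),
\[
\|\Pi\psi\|^2=\frac1{N\mu}\sum_{\omega_k\le2L}\frac{b_k^2\lambda^2\omega_k^2}{(\lambda^2+\omega_k^2)^2}\ge c .
\]
In view of (\ref{pbar}) we can choose $\kappa$ such that $\|\Pi\psi\|\ge\kappa$ and $\|\zeta-\Pi\zeta\|\le1-\kappa$ on $[0,t]$. Then
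\[
H'=-\|\hat x\|+\langle\zeta,\hat x\rangle\le-\kappa\|\hat x\|+3LW .
\]
Put $Z=W-2(H-r)/\kappa$. If $12C_1\sqrt\delta\le\kappa^2$, then (\ref{hyp}) gives
\[
Z'\ge\|\hat x\|-\frac{6L}\kappa W=\|\hat x\|-\frac{12L}{\kappa^2}(H-r)-\frac{6L}\kappa Z\ge-\frac{6L}\kappa Z .
\]
For small $\delta$, (\ref{hyp}) and (\ref{Pi}) also give
\[
Z(0)\ge\frac{\kappa-C_1\sqrt\delta}{3L}-\frac{2C_1\sqrt\delta}{\kappa L}\ge\frac\kappa{6L}.
\]
Finally, $Z-2r/\kappa\le W-H=\langle\bar p,\hat x\rangle\le C_0\|\hat x\|$. This proves (\ref{claim}).

\medskip
\noindent{\em Step 6: Proof of (\ref{lowL}).}
Take $\hat x=x$, the state from Step 3. By (\ref{E}) we have $H\le\langle p-\bar p,x\rangle\le d\|x\|$, and $H=0$ from the time $T^*$ on. So (\ref{trans}), (\ref{small}) and (\ref{close}) imply (\ref{hyp}) with $r=0$. Now (\ref{claim}) proves (\ref{lowL}) for $\gamma\ge L^7$. It also shows that $T^*>t$, so (\ref{close}) holds on all of $[0,t]$.

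For $\gamma<L^7$ we multiply the solution for the parameter $L^7$ by $\gamma L^{-7}$. The factor $L^{-7}$ is absorbed in $\exp(-CLt)$.

\medskip
\noindent{\em Step 7: One initial state for all large $\gamma$.}
Fix $r>0$ so that the last term in (\ref{claim}) is half of the preceding one. The value $\min G_\gamma$ is nonincreasing in $\gamma$, and it is nonnegative by (\ref{cal}). Choose $\gamma_1\ge L^7$ for which it is within $r$ of its limit. Let $\hat x_0$ be the initial state from Step 3 for $\gamma_1$. It satisfies the first two conditions in (\ref{hyp}).

For $\gamma\ge\gamma_1$, let $(\hat u,\hat x)$ solve ${\bf OC}(T,\gamma)$ with the initial state $\hat x_0$. Then
\[
G_\gamma(\hat x_0,\hat u)\le\min G_{\gamma_1}\le\min G_\gamma+r .
\]
Let $x_0,u,p,\xi$ belong to the minimizer of $G_\gamma$. When we expand $G_\gamma$ around it, the linear terms cancel by (\ref{dual}), (\ref{opt}) and (\ref{trans}). What remains is
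\[
\tfrac12\|\hat x_0-x_0\|^2+\int_0^T\tfrac1{2\gamma}(\hat u-u)^2+\bigl(\|\hat x\|-\langle\xi,\hat x\rangle\bigr)\,ds\le r .
\]
All terms are nonnegative, and $-u\hat u\le(\hat u-u)^2/4$. Hence (\ref{dual}) gives
\[
W(s)-\langle p(s),\hat x(s)\rangle=\int_s^T\Bigl(\|\hat x\|-\langle\xi,\hat x\rangle-\frac{u\hat u}\gamma\Bigr)\le r .
\]
Thus $H\le d\|\hat x\|+r$. By (\ref{close}) on $[0,t]$, condition (\ref{hyp}) holds, and (\ref{claim}) completes the proof. $\Box$

\subsection{The turnpike exponent for polynomially growing frequencies}

We write $\asymp$ for equality up to two-sided positive constants. Let $\alpha>1$ and assume that
\begin{equation}\label{Ha}
\omega_1>0,\qquad\omega_{k+1}-\omega_k\asymp k^{\alpha-1},\qquad|b_k|\asymp1\qquad(k=1,2,\dots).
\end{equation}
We recall Ingham's inequalities \cite{I}. If real numbers $\nu_j$ have mutual distances at least $g>0$ and $\tau>2\pi/g$, then
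\[
\int_0^\tau\Bigl|\sum_jc_je^{i\nu_js}\Bigr|^2ds\asymp\sum_j|c_j|^2,
\]
with constants that depend only on $g$ and $\tau$. By duality, under (\ref{Ha}) the operator $B$ is admissible and (\ref{modal}) is exactly controllable. We now show that Theorem \ref{low} is sharp for these systems.

\begin{theorem}\label{main}
If (\ref{Ha}) holds with $\alpha>1$, the system (\ref{modal}) has the turnpike exponent
\[
\beta=2+\frac1{\alpha-1}.
\]
Moreover, for each $t\ge t_*$ and $T\ge3t$ there is an initial state in the unit ball such that $\|x_{T,\gamma}(t)\|\ge\exp(-Ct^\beta)$ for all sufficiently large $\gamma$.
\end{theorem}

For the upper bound we need a resolvent estimate. We complexify $X$ and use coordinates indexed by $j\in\mathbb Z+\frac12$. For $j=\pm(k-\frac12)$ put
\[
\nu_j=\pm\omega_k,\qquad m_j=b_k^2/2,\qquad x^j=(z_k\pm iy_k)/b_k .
\]
Then
\begin{equation}\label{coord}
(x^j)'=i\nu_jx^j+u,\qquad\|x\|^2=\sum_jm_j|x^j|^2,\qquad B^*x=\sum_jm_jx^j .
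\end{equation}
Define the bounded operator $\Delta:X\to\ell^2$ and, for integers $n\ge1$, Hilbert norms on $X$ by
\[
(\Delta f)^j=|j|^{1-\alpha}(f^{j+1}-f^j),\qquad
\|f\|_n^2=n^{-1}\|f\|^2+n^{2\alpha-1}\|\Delta f\|^2 .
\]
For $\eta\in\mathbb R$ let $j$ be the smallest index that minimizes $|\eta-\nu_j|$. With $k$ now also running through $\mathbb Z+\frac12$, define the seminorm
\[
R_\eta(f)=\Bigl(\sum_{k\ne j}\frac{|f^k|^2}{|\eta-\nu_k|^2}\Bigr)^{1/2}+\Bigl|\sum_{k\ne j}\frac{m_kf^k}{\eta-\nu_k}\Bigr| .
\]

\begin{lemma}\label{res}
Assume (\ref{Ha}). There is $C>0$ such that for all $\eta\in\mathbb R$, $n\ge1$, $f\in X$ and all $q$ in the domain of $A$
\[
\|q\|\le C\bigl(|B^*q|+R_\eta((i\eta-A)q)\bigr),\qquad R_\eta(f)\le C\|f\|_n .
\]
\end{lemma}

\noindent{\bf Proof.}
If $f=(i\eta-A)q$, then $q^k=f^k/(i\eta-i\nu_k)$ for $k\ne j$, and $m_jq^j=B^*q-\sum_{k\ne j}m_kq^k$. This gives the first inequality.

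For the second one, note that (\ref{Ha}) implies $|\eta|\le C|j|^\alpha$ and
\begin{equation}\label{gap}
|\eta-\nu_k|\ge\tfrac12|\nu_k-\nu_j|\ge c\,|k-j|\,(|k|+|j|)^{\alpha-1}.
\end{equation}
By the Cauchy--Schwarz inequality, the indices with $|k-j|>n$ contribute at most $Cn^{-1/2}\|f\|$ to $R_\eta(f)$. For $k\in J=\{k:0<|k-j|\le n\}$ we write $f^k=f^j+(f^k-f^j)$. We have
\begin{equation}\label{diff}
|f^k-f^j|\le(|k|+|j|)^{\alpha-1}|k-j|^{1/2}\|\Delta f\| .
\end{equation}
By (\ref{gap}), these differences contribute at most $Cn^{1/2}\|\Delta f\|\le C\|f\|_n$.

It remains to treat the constant $f^j$ on $J$. Put $n_0=\min\{|j|,n\}$. Averaging $|f^j|\le|f^k|+|f^k-f^j|$ over $J$ and using (\ref{diff}), we get $|f^j|\le C(1+|j|/n)^{\alpha-1}\|f\|_n$. Hence
\begin{equation}\label{fj}
|j|^{1-\alpha}|f^j|\le Cn_0^{1-\alpha}\|f\|_n .
\end{equation}
By (\ref{gap}) we have $(\sum_{k\in J}|\eta-\nu_k|^{-2})^{1/2}\le C|j|^{1-\alpha}$. We split the sum $\sum_{k\in J}m_k/(\eta-\nu_k)$ into three parts.
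\begin{itemize}
\item The terms with $|k|\le2|j|$ contribute at most $C|j|^{1-\alpha}\log(2+n_0)$.
\item A pair $k,-k\in J$ with $|k|>2|j|$ contributes $2m_k\eta/(\eta^2-\nu_k^2)$. Its modulus is at most $C|j|^\alpha|k|^{-2\alpha}$, so all pairs together give at most $C|j|^{1-\alpha}$.
\item At most $2|j|$ terms remain, each of modulus at most $C|j|^{-\alpha}$.
\end{itemize}
By (\ref{fj}), the contribution of $f^j$ is at most $Cn_0^{1-\alpha}\log(2+n_0)\|f\|_n$. This is bounded by $C\|f\|_n$, since $\alpha>1$ and $n_0\ge\frac12$. $\Box$

\medskip
To pass from Lemma \ref{res} to an estimate in time we use a cutoff and the Fourier transform, as in Burq and Zworski \cite{BZ} and Miller \cite{M}.

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
{\em Lower bound.} We have $\omega_k\asymp k^\alpha$, and the gaps between frequencies of size $L$ are of order $L^{1-1/\alpha}$. So (\ref{S1}) and (\ref{S2}) hold for all large $L$ with $N=L^{1/\alpha}$ and a fixed $K$. We apply Theorem \ref{low} with $\sigma=1-1/\alpha$. Given a large $t$, choose $L=(t/\delta)^{\alpha/(\alpha-1)}$. Then $t=\delta L/N$ and $Lt\asymp t^\beta$. This gives (\ref{lower}) and the last assertion.

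\medskip
\noindent{\em Upper bound.} Let $\|x_0\|\le1$ and $\gamma\ge\gamma_0$. In view of (\ref{key}), we have to show that $P$ decays. The control cancels in the differences of the equations (\ref{coord}):
\[
\tfrac d{ds}(\Delta x)^j=i\nu_j(\Delta x)^j+i|j|^{1-\alpha}(\nu_{j+1}-\nu_j)\,x^{j+1}.
\]
Hence $\|\Delta x(s)\|\le C\|x(\tau)\|+C\int_s^\tau\|x\|$ for $\tau\ge s$. Integration over $\tau\in[s,s+1]$ gives $\|\Delta x(s)\|\le CE(s)$. Therefore
\begin{equation}\label{Dxi}
\|\Delta\xi(s)\|\le C\theta(s)\qquad(s\le T^*-1).
\end{equation}

Let $h\ge1$ and $I=[s,s+h]\subset[0,T^*-1]$. By (\ref{Pprime}) and Theorem \ref{gauss},
\[
\Theta:=\int_I\theta=\tfrac12\bigl(P(s)-P(s+h)\bigr)\le C,\qquad\theta\le\|p\|\le C .
\]
Put $\varphi(\tau)=\sin(\pi(\tau-s)/h)$ on $I$ and $\varphi=0$ elsewhere. Then $q=\varphi p$ solves $q'-Aq=\varphi'p-\varphi\xi$ on $\mathbb R$. We split $I$ into the sets
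\[
I_0=\{\theta\le\Theta\},\qquad I_l=\{2^{l-1}\Theta<\theta\le2^l\Theta\}\quad(l\ge1).
\]
Their measures satisfy $|I_l|\le2h\,2^{-l}$. If $I_l$ is nonempty, then $2^l\Theta\le C$. So with $n_l=\lceil(2^l\Theta)^{-1/\alpha}\rceil$, inequality (\ref{Dxi}) gives
\[
\|\xi\|_{n_l}^2\le C(2^l\Theta)^{1/\alpha}\quad\mbox{on }I_l .
\]
We apply the first inequality of Lemma \ref{res} to the Fourier transform $\hat q(\eta)$ and use the triangle inequality for $R_\eta$. Then we apply the second inequality with $n=1$ to the transform of $\varphi'p$, and with $n=n_l$ to that of $\varphi\xi1_{I_l}$. Plancherel's theorem yields
\[
\|\varphi p\|_{L^2}\le C\Bigl(\|B^*p\|_{L^2(I)}+\|\varphi'p\|_{L^2}+\sum_{l\ge0}|I_l|^{1/2}(2^l\Theta)^{1/(2\alpha)}\Bigr).
\]
Since $\alpha>1$, the sum is at most $Ch^{1/2}\Theta^{1/(2\alpha)}$. As $P$ is decreasing, we obtain
\[
\frac h2\bigl(P(s)-2\Theta\bigr)\le C\Bigl(\frac{E(s)}\gamma+\frac{P(s)}h+h\,\Theta^{1/\alpha}\Bigr),
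\]
where $C$ does not depend on $h$. We fix $h$ so large that the term $P(s)/h$ is absorbed on the left. With $\Theta\le C$ and Theorem \ref{gauss} it follows that
\begin{equation}\label{rec}
P(s)^\alpha\le C_2\bigl(P(s)-P(s+h)\bigr)+C_2\exp(-cs^2).
\end{equation}

We deduce that
\begin{equation}\label{Pdecay}
P(\tau)\le C\tau^{-1/(\alpha-1)}\qquad(4h\le\tau\le T^*-1).
\end{equation}
Put $s_i=\tau/2+ih$ and consider the indices $0\le i<\lfloor\tau/(2h)\rfloor$. If $P(s_i)^\alpha\le2C_2\exp(-cs_i^2)$ for one of them, then (\ref{Pdecay}) follows by monotonicity. Otherwise (\ref{rec}) gives $P(s_i)-P(s_{i+1})\ge P(s_i)^\alpha/(2C_2)$ for all of them. By convexity,
\[
P(s_{i+1})^{1-\alpha}\ge P(s_i)^{1-\alpha}+(\alpha-1)/(2C_2),
\]
and summation again gives (\ref{Pdecay}).

For $8h\le t<T^*$ we use (\ref{key}) with $s=t/2$ and obtain
\[
E(t)\le C\|x_0\|\exp\bigl(-ct^{2+1/(\alpha-1)}\bigr).
\]
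After enlarging $C$, this holds for all $t\in[0,T]$. Now (\ref{upper}) follows from (\ref{point}) as before. $\Box$

\section{Examples}\label{examples}

We begin with the beam from \cite[Example 3]{GSZ}.

\begin{example}\rm
Consider the Euler--Bernoulli beam with torque control
\[
\left\{
\begin{array}{l}
y_{tt}=-y_{xxxx}\quad\mbox{in }(0,T)\times(0,1),\\
y(t,0)=y(t,1)=y_{xx}(t,1)=0,\quad y_{xx}(t,0)=u(t).
\end{array}
\right.
\]
We use the state space $H_0^1(0,1)\times H^{-1}(0,1)$, in which the system is well posed and exactly controllable. The objective function is
\[
\int_0^T\tfrac12u(t)^2+\gamma\sqrt{\|y_x(t,\cdot)\|_{L^2}^2+\|y_t(t,\cdot)\|_{H^{-1}}^2}\;dt .
\]
The coefficients $c_k$ of $y$ with respect to $\sqrt2\sin(k\pi x)$ satisfy
\[
c_k''+(k\pi)^4c_k=-\sqrt2\,k\pi\,u .
\]
With $y_k=k\pi c_k$ and $z_k=c_k'/(k\pi)$ we obtain (\ref{modal}), where $\omega_k=(k\pi)^2$ and $b_k=-\sqrt2$. So Theorem \ref{main} applies with $\alpha=2$. For $\gamma\ge\gamma_0$, $t\ge t_*$ and $T\ge3t$ we have
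\[
\exp(-Ct^3)\le\rho(t;T,\gamma)\le C\sqrt\gamma\,\exp(-ct^3).
\]
Moreover, for each such $t$ and $T$ there is an initial state that is not at rest at time $t$ for any sufficiently large $\gamma$. Thus the conclusion of \cite[Theorem 2]{GSZ} fails if the maximum norm is replaced by (\ref{track}).
\end{example}

The second example shows that the exponent in Theorem \ref{gauss} cannot be improved, even for bounded control operators.

\begin{example}\rm
For $j=1,2,\dots$ take the system (\ref{modal}) in $\mathbb R^4$ with the frequencies $1$ and $2^j$, with $b_1=b_2=1$ and with its own control $u_j$. Their direct sum is a system in $X=\ell^2(\mathbb N;\mathbb R^4)$ with $U=\ell^2$, skew-adjoint $A$ and bounded $B$. In each block the numbers $\pm1,\pm2^j$ have distance at least $1$. So Ingham's inequalities hold uniformly in $j$, and the direct sum is exactly controllable. Theorem \ref{gauss} gives (\ref{upper}) with $\beta=2$.

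If the initial state lies in one block, the optimal controls of all other blocks vanish. For each $L\ge2$ there is a block with $2^j\in[L,2L]$. It satisfies the assumptions (\ref{S1}) and (\ref{S2}) with $K=2$ and $N=1$. Theorem \ref{low} with $\sigma=1$ and $L=t/\delta$ gives (\ref{lower}) with $\beta=2$. Hence this system has the turnpike exponent $2$.
\end{example}

The last example shows that Theorem \ref{gauss} does not extend to dissipative systems.

\begin{example}\rm
In Euclidean $\mathbb R^2$ consider the controllable system
\[
x_1'=-x_1+x_2+u,\qquad x_2'=-x_2-u,\qquad x(0)=(1,0).
\]
The zero control generates the state $(e^{-t},0)$, at a cost of at most $\gamma$. Since $(x_1+x_2)'=-x_1$, every trajectory satisfies $\int_0^T\|x\|\ge1-\sqrt2\,\|x(T)\|$. So the optimal control satisfies
\[
\|u\|_{L^2}^2\le2\sqrt2\,\gamma\,\|x_{T,\gamma}(T)\| .
\]
Suppose that (\ref{upper}) holds with some $\beta>1$, and fix $\gamma$. Then $\|u\|_{L^2}\to0$ as $T\to\infty$. Hence $x_{T,\gamma}(t)\to(e^{-t},0)$ for each $t$, which contradicts (\ref{upper}) for large $t$.
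\end{example}

\section{Conclusion}\label{conclusion}

For exactly controllable conservative systems with quadratic control cost, an unweighted $L^1$-norm tracking term always gives a Gaussian turnpike estimate. In this generality the exponent $2$ is best possible, and every $\beta\ge2$ is the turnpike exponent of some such system. For oscillators that satisfy (\ref{Ha}) the exponent is $2+1/(\alpha-1)$, and for the beam it is $3$. So a large penalty parameter cannot replace the maximum norm or the singular weight in the finite-time results of \cite{GSZ}. It remains open whether the beam has a single initial state whose infinite-horizon optimal state never reaches the position of rest.

\end{document}
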